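# A Square-Root Law for Unlabeled Finite Mixtures under Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an independence constraint reveals about unlabeled mixtures of $m$ latent components when no subset-rank, no-cancellation or curvature condition is added. The answer is governed by $2^{\Theta(\sqrt m)}$, whatever the sample space and the number of coordinates. We first prove that the product distributions in the affine hull of the mixtures form at most $2^{O(\sqrt m)}$ connected sets. We then give a randomized algorithm that finds a point in each of these sets, from exact finite tables, in time $2^{O(\sqrt m)}$ times a polynomial. It also decides whether an arbitrary $m$-dimensional space of tensors contains a rank-one tensor. Finally, we show that the product-marginal MMD criterion estimates isolated solutions at rate $n^{-1/(2\mu)}$ with $\mu\le 2^{O(\sqrt m)}$. General real algebraic geometry gives only $2^{O(m)}$ for these three quantities. All three of our bounds are optimal up to the constant in the exponent, the running time under the randomized Exponential Time Hypothesis.

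## 1 Introduction

In weakly supervised learning, the data often consist of several unlabeled samples that contain the same classes in different unknown proportions. If the mixing matrix has full column rank, each class distribution is an affine combination of the observed distributions. Recovering the classes means deciding which combinations are the right ones.

Kanamori, Hirose and Yamamoto [20] proposed to select the combinations under which two coordinates are independent. They proved identifiability under a subset-rank condition and a no-cancellation condition. They also introduced a kernel criterion, PM-MMD, and analyzed it under a positive-definite Hessian condition.

Their analysis leaves open what independence achieves on its own. No-cancellation assumes that the dependent components create no false solutions, and nothing is said about the ambiguity when it fails. The Hessian condition is a further assumption beyond identifiability. The criterion is nonconvex and is minimized by local search. We determine the worst-case ambiguity, running time and convergence exponent.

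Our first result is that the solutions form at most $2^{O(\sqrt m)}$ connected sets. The problem has $m-1$ unknowns and quadratic equations, so the natural bound is exponential in $m$. Independence equations turn out to behave as if there were only $O(\sqrt m)$ unknowns. In particular, a locally identifiable component lies in a short list, from which $O(\sqrt m)$ labeled examples select it to any fixed accuracy.

We next show that the same quantity bounds the cost of exact global recovery and the exponent in the convergence rate. We then construct models that attain all three orders. The lower bounds for computation and estimation hold even under every identifiability assumption of [20].

The proofs rest on a dichotomy for the tangent space at a solution. If this space is small, the solution is locally determined by a few random covariance equations together with equations $\operatorname{Cov}(f_i,g_j)=0$ indexed by the region $ij\le m$. That system has degree only $2^{O(\sqrt m)}$. If the tangent space is large, both marginals across a suitable cut lie in subspaces of dimension at most $\sqrt m$. These subspaces can be computed without knowing the solution.

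Section 2 discusses earlier work. Sections 3, 4 and 5 treat identifiability, recovery and estimation. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

**Mixtures under independence.** Hall and Zhou [14] and Allman, Matias and Rhodes [1] identify product mixtures under rank conditions. Lovitz and Petrov [23] give a general subset-rank criterion. For two components, Hirose, Narahara and Kanamori [17] reduce proportion estimation to a quadratic equation and prove asymptotic normality. The closest work is [20], whose setting we adopt. Our upper bounds need no rank condition on the marginals.

**Rank-one elements of a subspace.** Deciding whether a matrix space contains a rank-one matrix is NP-hard [5]. Polynomial-time methods are known for generic subspaces [7, 19] and for tensor decomposition under the Lovitz–Petrov condition [25]. The MinRank estimates of [11] also assume genericity. Barak, Kothari and Steurer [2] solve a version with a constant gap in time subexponential in the side length of the matrix. For the exact worst-case problem, the bounds known to us come from general real algebraic geometry [3]. They are exponential in the dimension of the subspace or in the side lengths.

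**Solution counts and singular rates.** Eisenbud, Green and Harris [10] conjectured that a subset of a zero-dimensional complete intersection of quadrics has at most about $2^{\sqrt{2m}}$ points if it imposes $m$ conditions on quadrics. A recent preprint [24] proves their Hilbert-function conjecture in characteristic zero. This is the closest precedent for our count. It concerns symmetric matrices and finite complex intersections, whereas we allow arbitrary tensors and real solution sets of any dimension. We do not use it. Effective Łojasiewicz inequalities [21] give a growth exponent $2^{O(m)}$ in our problem. For strongly identifiable parametric mixtures, the corresponding exponent is linear in $m$ [15].

**Borrowed techniques.** Bounding the degree of the graph of a gradient goes back to Baur and Strassen [4]. Lemma 3 combines the normalized blow-up proof of the gradient inequality [22] with a multiplicity estimate in the style of [9]. Lemma 4 uses the fibre-square proof of Bertini's theorem and power-series lifting as in [13]. Lemma 5 is an elementary form of the Borel-fixedness of generic initial spaces. Lemma 7 uses the maximal-rank argument of Flanders [12]. Repeated squaring is the classical source of large Łojasiewicz exponents [21].

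## 3 Affine Identifiability up to a Short List

We work with signed densities on $\mathcal X_1\times\dots\times\mathcal X_d$, $d\ge2$, relative to a product reference measure. For $q$ of total mass one, let $\Pi q$ be the product of its marginals, and put $\mathcal E=\{q:q=\Pi q\}$. The observed mixtures are $\boldsymbol U=\Theta\boldsymbol p$, where $\boldsymbol p=(p_1,\dots,p_m)^T$ consists of probability densities and $\Theta$ is row-stochastic.

Throughout, $\mathcal M$ is **any affine space of mass-one signed densities of dimension at most $m-1$**, and
$$Z=\mathcal M\cap\mathcal E .$$
For mutual independence, take $\mathcal M$ to be the affine hull of the $U_\ell$. For independence of a pair $(s,t)$, take the affine hull of their $(s,t)$-marginals. To avoid confusion with mixture components, we call the connected components of $Z$ its *pieces*. We write
$$D_m=2^{C\sqrt m},$$
where $C$ is a sufficiently large absolute constant.

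**Theorem 1.** *The set $Z$ has at most $D_m$ pieces.*

The proof is in Appendix D.1.

Call $p_i$ *locally identifiable* if, for some pair, it is isolated among the affine combinations of the $U_\ell$ that are independent on that pair.

**Corollary 1.** *The observed mixtures determine a list of at most $\binom d2D_m$ densities that contains every locally identifiable component. Given this list, $O\big((\sqrt m+\log(d/\delta))/\varepsilon^2\big)$ examples from such a component suffice to estimate it within $\varepsilon$ in $L_1$, with probability $1-\delta$.*

**Remark 1.** For $(k+1)\times(k+1)$ tables and $m=k^2+1$, a generic $\mathcal M$ contains $\binom{2k}{k}$ complex product tables, this being the degree of the Segre variety. Theorem 1 says that larger sample spaces, more coordinates and degenerate intersections can change only the constant in the exponent.

For comparison with [20], let $R_{st}$ index the components that are independent on $(s,t)$. Let $\delta_s(I)$ be the dimension of the span of the $s$-th marginals of $p_i$, $i\in I$.

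**Assumption 1.** The matrix $\Theta$ is square and invertible, and $\bigcup_{s<t}R_{st}=[m]$. For every pair $(s,t)$:

- (*Subset rank*) $\delta_s(I)+\delta_t(I)>|I|+1$ whenever $I\subseteq R_{st}$ and $|I|\ge2$.
- (*No cancellation*) An affine combination $\sum_i\beta_ip_i$ that is independent on $(s,t)$ has $\beta_i=0$ for $i\notin R_{st}$.

Let $\mathcal R$ be the set of $\boldsymbol r$ with $\boldsymbol r^T\boldsymbol 1=1$ for which $\boldsymbol r^T\boldsymbol U$ is independent on some pair. Under Assumption 1, $\mathcal R$ consists of the rows of $\Theta^{-1}$ [20, Theorem 2 and Corollary 1]. Theorems 1–3 do not use this assumption.

## 4 Recovery of Mixing Weights

In this section the sample spaces are finite, and $\mathcal M$ is given by explicit rational tables of total bit length $B$. Time is counted in bit operations, and outputs are exact real algebraic numbers.

**Theorem 2.** *A randomized algorithm running in time $D_mB^{O(1)}$ outputs a finite subset of $Z$ which, with probability at least $2/3$, meets every piece. In that event the output contains every isolated point of $Z$.*

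Repetition reduces the failure probability. Applying the algorithm to each pair therefore recovers $\Theta$ whenever Assumption 1 holds.

**Corollary 2.** *Given a rational basis of an $m$-dimensional space of real tensors, of any order and format, one can decide whether the space contains a rank-one tensor, and find one if it does, in randomized time $2^{O(\sqrt m)}B^{O(1)}$.*

Both results are proved in Appendix D.2.

## 5 Estimation without a Hessian Condition

The next theorem limits how flat the independence criterion can be.

**Theorem 3.** *If $z$ is an isolated point of $Z$, there is $c>0$ such that, for all $q\in\mathcal M$ near $z$,*
$$\|q-\Pi q\|_1\ \ge\ c\,\|q-z\|_1^{D_m}.$$

Suppose that we have $n$ observations from each of $m$ mixtures. For each pair $e$, fix a characteristic kernel whose diagonal is bounded by $K^2$. Let $\mathrm{MMD}_e(\boldsymbol r)$ be the kernel distance between the $e$-marginal of $\boldsymbol r^T\boldsymbol U$ and the product of its two marginals. Let $\widehat{\mathrm{MMD}}_e$ be its empirical version, and put
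$$\Delta_{\bar r}=\{\boldsymbol r:\boldsymbol r^T\boldsymbol 1=1,\ \|\boldsymbol r\|_1\le\bar r\}.$$
By [20, Theorem 3] and a union bound, with probability at least $1-\delta$,
$$\max_e\sup_{\Delta_{\bar r}}\big|\mathrm{MMD}_e-\widehat{\mathrm{MMD}}_e\big|\le\zeta_n:=10\bar r^2K\Big(1+\sqrt{\log(d^2m^2/\delta)}\Big)\frac m{\sqrt n}.\tag{1}$$
Define $\widehat{\mathcal R}=\{\boldsymbol r\in\Delta_{\bar r}:\min_e\widehat{\mathrm{MMD}}_e(\boldsymbol r)\le\zeta_n\}$.

**Corollary 3.** *Suppose that $\mathcal R$ is a finite nonempty subset of $\Delta_{\bar r}$. With probability at least $1-\delta$,*
$$\mathcal R\subseteq\widehat{\mathcal R}\qquad\text{and}\qquad\sup_{\boldsymbol r\in\widehat{\mathcal R}}\operatorname{dist}(\boldsymbol r,\mathcal R)\le c\,\zeta_n^{1/D_m},$$
*where $c$ depends on the model, the kernels and $\bar r$. Under Assumption 1, $\Theta$ can therefore be estimated up to column order with error $O_p(n^{-1/(2D_m)})$.*

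The proofs are in Appendix D.3.

## 6 Optimality of the Square-Root Law

The randomized Exponential Time Hypothesis (rETH) states that, for some $\eta>0$, 3-SAT on $v$ variables has no randomized algorithm running in time $O(2^{\eta v})$.

**Theorem 4.** *The following hold for models with four finite-valued coordinates. In (a) and (b), let $k\ge2$ and $m=\binom{k+1}2+1$, so that $k\ge\sqrt{2m}-1$.*

*(a) There are $2^k$ models with different sets of components and identical observed mixtures. All their components are locally identifiable, and they satisfy Assumption 1 except for no-cancellation on one pair.*

*(b) Put $\mu=2^{k-1}+1$. There are models indexed by small $\varepsilon\ge0$, all satisfying Assumption 1, such that*
$$\max_\ell\mathrm{KL}(U^\varepsilon_\ell\,\|\,U^0_\ell)=O(\varepsilon^2),\qquad\|\Theta_\varepsilon-\Theta_0\|\asymp\varepsilon^{1/\mu},$$
*also after optimizing over column orders. The minimax error on this family is at least $cn^{-1/(2\mu)}$. Any confidence set containing $\mathcal R$ with probability $0.9$ throughout the family contains, with probability at least $0.8$ at $\varepsilon=0$, a point that far from $\mathcal R$.*

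*(c) Under rETH, no randomized algorithm recovers $\Theta$ from the exact mixtures in time $2^{o(\sqrt m)}B^{O(1)}$ for all models satisfying Assumption 1.*

The proof is in Appendix E. Part (b) shows in particular that the identifiability assumptions of [20] do not imply a root-$n$ minimax rate.

## 7 Concluding Remarks

The worst-case ambiguity, cost of exact recovery and convergence exponent of independence-based demixing all have order $2^{\Theta(\sqrt m)}$.

The constant $C$ is large, and we have not determined its best value. A natural question is whether a space of matrices of dimension $k^2+1$ can contain more than $\binom{2k}k$ isolated complex rank-one matrices, up to scale. Our algorithm takes exact tables, while Corollary 3 makes no claim about running time. It remains to obtain both guarantees from a single procedure.

## A Notation and Preliminaries

Constants in $O(\sqrt m)$ and in running times are absolute. Constants in local analytic estimates may depend on $\mathcal M$.

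**Finite tables.** The functions $q$ and $\Pi q$, $q\in\mathcal M$, span a finite-dimensional space. Integrals over finitely many measurable rectangles separate its elements. Binning by a product partition that refines these rectangles is injective on this space and commutes with $\Pi$. We may therefore assume that every $\mathcal X_k$ is finite and use Euclidean norms.

Let $W$ be the linear span of $\mathcal M$ and $W_0$ its space of directions. Put
$$N=\dim W_0<m,\qquad\sigma=\lfloor\sqrt m\rfloor+1 .$$
A point $z\in Z$ is *rigid* if $Z$ contains no line through $z$. Isolated points are rigid.

**Cuts.** A *cut* is a subset $S\subseteq[d]$, with complement $\bar S$. It presents each table $q$ as a matrix with marginals $q_S$ and $q_{\bar S}$. Put $C_S(q)=q-q_S\otimes q_{\bar S}$.

**Lemma 1.** *If a complex table $q$ of mass one is not a product, then $C_S(q)\ne0$ for at least half of all cuts.*

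*Proof.* If $q$ factors across $S$ and across $T$, marginalization shows that it factors over the four sets $S\cap T$, $S\cap\bar T$, $\bar S\cap T$ and $\bar S\cap\bar T$. The cuts with $C_S(q)=0$ thus form a Boolean subalgebra. It is proper, so it contains at most half of the cuts. ∎

For a product table $z=\bigotimes_kz_k$, the Hoeffding projections
$$P_T^z=\bigotimes_{k\in T}(I-z_k\boldsymbol 1^T)\otimes\bigotimes_{k\notin T}z_k\boldsymbol 1^T,\qquad T\subseteq[d],$$
are mutually annihilating idempotents with sum $I$. Let $J^z$ be their sum over $|T|\ge2$. Let $J_S^z$ be their sum over those $T$ that meet both $S$ and $\bar S$. For $v$ of mass zero,
$$dC_S(z)v=v-v_S\otimes z_{\bar S}-z_S\otimes v_{\bar S}=J_S^zv=J_S^zJ^zv.\tag{2}$$

**Degrees.** The degree of a complex algebraic set is the sum of the degrees of its irreducible components. It is multiplicative under products, is submultiplicative under intersections, and does not increase on taking the closure of an affine image [16]. We also use the two-homogeneous Bézout bound: $a+b$ equations of bidegree at most $(e,1)$ on $\mathbb C^a\times\mathbb C^b$ have at most $e^a\binom{a+b}a$ isolated solutions.

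**Random integers.** Effective quantifier elimination [3, Chapter 14] and the Schwartz–Zippel lemma give the following fact.

**(Q)** Let a set of measure zero be defined over $\mathbb R$ by a formula with a bounded number of quantifier blocks, at most $M$ variables, and at most $M$ polynomials of degree at most $M$. Then the set lies in a hypersurface of degree $2^{M^{O(1)}}$. A random integer point with $M^{O(1)}$ bits avoids it with probability at least $1-2^{-M}$.

## B Polynomial Systems of Low Cost

Identify $\mathcal M$ with $\mathbb R^N$, with coordinates $r$. A *block* is a matrix function $w(r)-x(r)y(r)^T$ in which $w,x,y$ are affine. After transposing, its shape is $a\times b$ with $a\le b$. A *sketch* $G$ is a finite list of affine functions and blocks. Write $V_{\mathbb R}(G)$ and $V_{\mathbb C}(G)$ for its zero sets, and $F$ for the sum of the squares of its entries. Define
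$$\kappa(G)=\prod_{\text{blocks}}(33b/a)^a,\qquad D=D(G)=\lceil m^2\kappa(G)\rceil .$$
We call $\kappa(G)$ the *cost* of $G$.

**Lemma 2.** *The set $V_{\mathbb C}(G)$ and the complex graph of $\nabla F$ have degree at most $\kappa(G)$.*

*Proof.* For $R\in\mathbb C^{a\times b}$, $x\in\mathbb C^a$ and $y\in\mathbb C^b$, consider the variety of tuples $(R,x,y,xy^T,u)$ with $u=R^Tx$. Intersect it with $ab+a+b$ generic hyperplanes. Use $ab$ of them to express $R$ affinely in $(x,y,xy^T,u)$. The remaining hyperplanes and the equations $u=R^Tx$ give $a+2b$ equations of bidegree at most $(2,1)$ in $x$ and $(y,u)$. So the degree is at most $2^a\binom{a+2b}a$.

Adjoining the coordinates $Ry$ requires $a$ quadrics. The resulting variety $Y_{a,b}$ has degree at most
$$4^a\binom{3b}a\le(33b/a)^a .$$

Take the product of $\mathbb C^N$ with one $Y_{a,b}$ for each block, and impose
$$x=x(r),\qquad y=y(r),\qquad R+xy^T=w(r).$$
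These conditions are affine in the ambient coordinates, so the resulting set has degree at most $\kappa(G)$. On it, both $G$ and $\nabla F$ are affine functions of those coordinates, because a block contributes
$$2\langle R,dw\rangle-2\langle Ry,dx\rangle-2\langle R^Tx,dy\rangle$$
to $dF$. Both claims follow by taking affine sections and images. ∎

We will also use that $\{(t,v,tv):t\in\mathbb C,\ v\in\mathbb C^N\}$ has degree at most $N+1\le m$.

**Lemma 3.** *Near each real zero of $G$, $\operatorname{dist}(r,V_{\mathbb R}(G))=O(\|G(r)\|^{1/D})$.*

*Proof.* Assume $F\not\equiv0$. Let $\Gamma$ be the closure of $\{(r,v,t):t\ne0,\ \nabla F(r)=tv\}$. It is irreducible, and by Lemma 2 its degree is at most $D$.

Let $E$ be a prime divisor of the normalization of $\Gamma$ along which $t$ vanishes, say to order $e$. Then $e\le D$, because the divisor of $t$ pushes forward to a hyperplane section of $\Gamma$. At a general point of $E$, the normalization and $E$ are smooth. The identity $dF=t\sum_jv_j\,dr_j$ shows that $F$ has a constant value $c_E$ on $E$, and that $F-c_E$ vanishes there to order at least $e+1$.

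Let $\Phi$ be the monic polynomial whose roots are $0$ and the finitely many values $c_E$, all simple. Along $E$, the function $\Phi(F)^D/t^{D+1}$ has order at least
$$(e+1)D-e(D+1)\ge0.$$
By normality it is regular. Since normalization is finite, it is bounded over bounded subsets of $\Gamma$. Evaluating at real $r$ with $t=\|\nabla F(r)\|\ne0$, and extending by continuity, gives
$$\|\nabla F\|\ge cF^{D/(D+1)}$$
near a zero of $F$.

Along the flow $\dot r=-\nabla F$, the function $F^{1/(D+1)}$ therefore decreases at rate at least $c'\|\dot r\|$. A trajectory starting at $r$ close to the zero has length $O(F(r)^{1/(D+1)})$, stays in the neighborhood, and converges to a zero. Finally, $2/(D+1)\ge1/D$. ∎

**Lemma 4.** *A nonconstant quadratic polynomial $\phi$ has at most $D$ strict local minimizers on $V_{\mathbb R}(G)$.*

*For rational data, one can compute at most $D$ algebraic points that include all these minimizers with probability at least $1/2$. The time is polynomial in $D$ and the input length. Each point has all its coordinates in one number field of degree at most $D$.*

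*Proof.* Let $\Lambda$ be the space of polynomials of degree at most two without constant term. For $\psi\in\Lambda$, put
$$\Gamma_\psi=\{(r,t)\in\mathbb C^N\times\mathbb C^*:\nabla F(r)=t\nabla\phi(r)+t^2\nabla\psi(r)\}.$$
Lemma 2 and two multiplications by $t$ show that its closure has degree at most $D$.

*The curve reaches the minimizers.* Let $\psi$ be real and let $z$ be a strict local minimizer. Minimize $F+\varepsilon\phi-\varepsilon^2\psi$ over a small closed ball around $z$. As $\varepsilon\downarrow0$, every limit of minimizers satisfies $F=0$ and $\phi\le\phi(z)$, so it equals $z$. The minimizers are thus eventually interior. Hence $(z,0)$ is a limit of real points of $\Gamma_\psi$, with $t=-\varepsilon$.

*The generic curve is irreducible.* Membership in $\Gamma_\psi$ prescribes
$$\nabla\psi(r)=\gamma(r,t):=t^{-2}\nabla F(r)-t^{-1}\nabla\phi(r).$$
The set $\mathcal I$ of all triples $(\psi,r,t)$ is therefore irreducible of dimension $\dim\Lambda+1$.

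Given a symmetric matrix $H$ and a point $r_0$, there is a unique $\psi$ with Hessian $H$ and $(r_0,1)\in\Gamma_\psi$. Generically $\nabla^2(F-\phi)(r_0)-H$ is invertible. By the implicit function theorem, both $(H,r_0)\mapsto\psi$ and $\mathcal I\to\Lambda$ are dominant.

Now consider $\mathcal I\times_\Lambda\mathcal I$. The gradient of $\psi$ can be prescribed arbitrarily at two distinct points. So the part with $r_1\ne r_2$ is irreducible of dimension $\dim\Lambda+2$. On the part with $r_1=r_2=r$, the nontrivial condition $\gamma(r,t_1)=\gamma(r,t_2)$ bounds the dimension by $\dim\Lambda+1$.

If the generic $\Gamma_\psi$ were reducible, pairs on the same component and pairs on different components would give two components of dimension $\dim\Lambda+2$. Hence it is an irreducible curve. Its closure meets $t=0$ in at most $D$ points, which proves the count.

*The algorithm.* Choose $H$ and $r_0$ with random integer entries. We require two properties:

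- The matrix $\nabla^2(F-\phi)(r_0)-H$ is invertible.
- For every real linear form $\ell$ and real polynomial $P$ of degree at most $D$, if $P(t,\ell(r))$ vanishes on the real points of $\Gamma_\psi$ near $(r_0,1)$, then it vanishes on all real points of $\Gamma_\psi$.

By irreducibility these hold for almost every choice. By (Q), integers with $D^{O(1)}$ bits suffice.

Expand the branch $r(t)$ through $(r_0,1)$ to order $D^2$. Its coefficients have polynomial bit length. To see this, clear denominators, let $\Delta$ be the Jacobian determinant, and substitute $r=r_0+\Delta\rho$ and $t=1+\Delta^2\tau$. The equation becomes $\rho=Q(\rho,\tau)$, where $Q$ has bounded degree, integer coefficients of polynomial bit length, no constant term, and $\partial_\rho Q(0,0)=0$. By majorization, the coefficients of $\tau^j$ in $\rho$ are integers whose bit length is at most $j$ times a polynomial.

For an integer linear form $\ell$, the branch $(t,\ell(r(t)))$ lies on an irreducible plane curve of degree at most $D$. Linear algebra therefore finds a nonzero $P_\ell(t,T)$ of degree at most $D$ that vanishes on the branch to order greater than $D^2$. By Bézout's theorem it vanishes on the branch identically. Remove all factors $t$ from $P_\ell$. The roots of $P_\ell(0,T)$ then form a set $A_\ell$ of size at most $D$ that contains $\ell(z)$ for every strict local minimizer $z$.

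To assemble the coordinates, put $\ell_1=r_1$ and $\ell_j=\ell_{j-1}+c_jr_j$. Choose the positive integer $c_j\le D^4+1$ so that $(\alpha,\beta)\mapsto\alpha+c_j\beta$ is injective on $A_{\ell_{j-1}}\times A_{r_j}$. Working backwards, each $\alpha\in A_{\ell_N}$ determines at most one point, and every strict local minimizer arises in this way.

By uniqueness, a field automorphism that fixes $\alpha$ fixes this point. Its coordinates therefore lie in $\mathbb Q(\alpha)$. All comparisons take polynomial time by root approximation and Liouville's inequality. ∎

## C Construction of Sketches

A *covariance* is a function $q\mapsto(f\otimes g)C_S(q)$, where $f$ and $g$ are linear functionals on the two sides of a cut. Covariances vanish on product tables, and a rectangular array of covariances on one cut is a block. Random cuts are uniform, and random functionals have independent Gaussian coefficients. The sketches below are defined on all tables of mass one. Their zero sets are always taken in $\mathcal M$ or its complexification.

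### C.1 Small tangent spaces

**Lemma 5.** *Let $\mathcal N\subseteq A\otimes A'$ have dimension at most $h$. For generic functionals $f_i$ and $g_j$, the map $v\mapsto((f_i\otimes g_j)v)_{ij\le h}$ is injective on $\mathcal N$.*

*Proof.* Injectivity is the nonvanishing of a minor, so one successful choice suffices. View $f_i$ as a map $A\otimes A'\to A'$. Starting with $\mathcal N_0=\mathcal N$, choose $f_i$ of maximal rank $\lambda_i$ on $\mathcal N_{i-1}$, and let $\mathcal N_i$ be its kernel there.

The $\lambda_i$ are nonincreasing and have sum at most $h$. Hence $\lambda_i\le h/i$ and $\mathcal N_h=0$. Generic $g_1,\dots,g_{\lambda_i}$ are jointly injective on $f_i(\mathcal N_{i-1})$. Thus an element of $\mathcal N_{i-1}$ killed by all the measurements lies in $\mathcal N_i$. The claim follows by induction. ∎

**Lemma 6.** *There is a random sketch $G^0$ of covariances, of cost $2^{O(\sqrt m)}$, with the following property. For each product table $z$ and each subspace $\mathcal N\subseteq\operatorname{im}J^z$ of dimension at most $m$, the derivative $dG^0(z)$ is injective on $\mathcal N$ with probability at least $2^{-O(\sqrt m)}$.*

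*Proof.* For each $\nu\ge0$ with $h_\nu=\lfloor(3/4)^\nu m\rfloor\ge1$, draw a cut $S_\nu$ and fresh functionals. Include the covariances indexed by the rectangles
$$[a,2a)\times[1,h_\nu/a],\qquad a=1,2,4,\ldots\le\sqrt{h_\nu},$$
and by their transposes. These rectangles cover $\{ij\le h_\nu\}$. The logarithm of their cost is at most
$$2\sum_aa\log(33h_\nu/a^2)=O(\sqrt{h_\nu}),$$
and $\sum_\nu\sqrt{h_\nu}=O(\sqrt m)$.

Let $\mathcal N_\nu\subseteq\mathcal N$ be the kernel of the derivatives from the rounds before $\nu$, and suppose that $\dim\mathcal N_\nu\le h_\nu$. By (2) and Lemma 5, almost surely $\mathcal N_{\nu+1}=\mathcal N_\nu\cap\ker J^z_{S_\nu}$.

In a basis adapted to the projections $P^z_T$, select $\dim\mathcal N_\nu$ coordinates that are jointly injective on $\mathcal N_\nu$. Each is retained by $J^z_{S_\nu}$ with probability at least $1/2$, since it belongs to some $T$ with $|T|\ge2$. The dimension of $\mathcal N_{\nu+1}$ is at most the number not retained. By Markov's inequality, it is at most $\frac34\dim\mathcal N_\nu$ with probability at least $1/3$. If this happens in all $O(\log 2m)$ rounds, the final kernel is zero. ∎

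### C.2 Large tangent spaces

The essential feature of the next lemma is that $A_\circ$ does not depend on $x$ or $y$.

**Lemma 7.** *Let $W\subseteq A\otimes A'$ have dimension at most $m$. There are a subspace $A_\circ\subseteq A$ of dimension less than $\sigma$ and a constant $c$ with the following property. Let $x\in A$ and $y\in A'$, and let $T\subseteq A\times A'$ be a subspace of dimension greater than $2\sigma$ that projects injectively to $A'$. If*
$$\operatorname{dist}(u\otimes y+x\otimes u',\,W)\le\theta\|u'\|\quad\text{for all }(u,u')\in T,$$
*then $\operatorname{dist}(x,A_\circ)\le c\theta$. For rational $W$, such a subspace can be computed in randomized polynomial time.*

*Proof.* Fix a linear map $P:A\to\mathbb R^\sigma$ and put $K_0=(P\otimes I)W$. View functionals on $A'$ as maps $\mathbb R^\sigma\otimes A'\to\mathbb R^\sigma$. For $j\le\sigma$, choose $g_j$ of maximal rank on $K_{j-1}$, with kernel $K_j$. The ranks are nonincreasing and sum to at most $m<\sigma^2$. Hence $H_P=g_\sigma(K_{\sigma-1})$ is a proper subspace of $\mathbb R^\sigma$.

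We claim that $K_\sigma\subseteq H_P\otimes A'$. Otherwise $g(v)\notin H_P$ for some $v\in K_\sigma$ and some functional $g$. Choose $v_i\in K_{\sigma-1}$ whose images under $g_\sigma$ form a basis of $H_P$. For small $\varepsilon\ne0$, the images of the $v_i$ and of $v/\varepsilon$ under $g_\sigma+\varepsilon g$ are independent. This contradicts maximality.

Since $\dim T>2\sigma$, there is $(u,u')\in T$ with
$$Pu=0,\qquad g_1(u')=\dots=g_\sigma(u')=0,\qquad\|u'\|=1.$$
Then $Px\otimes u'$ lies in $\bigcap_j\ker g_j$ and is within $O(\theta)$ of $K_0$. These are fixed subspaces, so it is within $O(\theta)$ of their intersection $K_\sigma$. By the claim, $\operatorname{dist}(Px,H_P)=O(\theta)$.

Start with $A_\circ=A$. While $\dim A_\circ\ge\sigma$, choose a coordinate projection $P$ that maps $A_\circ$ onto $\mathbb R^\sigma$, and replace $A_\circ$ by $A_\circ\cap P^{-1}H_P$. The dimension drops at each step. The point $x$ is within $O(\theta)$ of each of these finitely many fixed subspaces, and hence of their intersection.

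Random $g_j$ have maximal rank, and every $H_P$ is computed directly from $W$ by linear algebra. This gives the algorithm. ∎

For a cut $S$, apply Lemma 7 on both sides to obtain $A_\circ$ and $A'_\circ$. Define the sketch $G^S$ to consist of affine equations for $q\in A_\circ\otimes A'_\circ$, together with one block: the orthogonal compression of $C_S(q)$ to $A_\circ\otimes A'_\circ$. Its cost is $2^{O(\sigma)}$.

If $q\in A_\circ\otimes A'_\circ$, then $C_S(q)$ lies in the same space. So every complex zero of $G^S$ has rank one in $A_\circ\otimes A'_\circ$, and
$$\dim V_{\mathbb C}(G^S)\le2\sigma.\tag{3}$$

**Lemma 8.** *Let $z\in Z$ be rigid, and let $E\subseteq W_0\cap\ker J^z$ have dimension greater than $6\sigma$. Call a cut good if both $v\mapsto v_S$ and $v\mapsto v_{\bar S}$ have rank greater than $2\sigma$ on $E$.*

*(a) A random cut is good with probability at least $2^{-4\sigma-2}$.*

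*(b) Let $z_\nu\to z$ be product tables, and let $E_\nu\to E$ be subspaces of $W_0$ with $\|J^{z_\nu}v\|\le\theta_\nu\|v\|$ on $E_\nu$. If $S$ is good, then $\|G^S(z_\nu)\|=O(\theta_\nu)$. In particular, $G^S(z)=0$.*

*Proof.* (a) Each $v\in E$ has the form $\sum_kv_k\otimes\bigotimes_{j\ne k}z_j$, where the marginals $v_k$ have mass zero. Thus the rank $\rho(S)$ of $v\mapsto v_S$ on $E$ equals the rank of $v\mapsto(v_k)_{k\in S}$. In particular, $\rho$ is monotone and subadditive.

If exactly one $v_k$ were nonzero, then $z+\mathbb Rv$ would lie in $Z$. Rigidity therefore gives $\rho([d]\setminus\{k\})=\dim E$ for every $k$.

If $\rho(\{k\})>2\sigma$ for some $k$, that singleton is a good cut. Otherwise, the shortest initial segment $S$ with $\rho(S)>2\sigma$ has $\rho(S)\le4\sigma$, so $\rho(\bar S)>2\sigma$. In either case a good cut exists. Each of its two rank inequalities is witnessed by at most $2\sigma+1$ indices. Any cut that agrees with it on those indices is good.

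(b) For large $\nu$, there is a $(2\sigma+1)$-dimensional subspace of $E_\nu$ on which $\|v_{\bar S}\|\ge c\|v\|$. On this subspace, (2) shows that
$$v_S\otimes(z_\nu)_{\bar S}+(z_\nu)_S\otimes v_{\bar S}$$
is within $O(\theta_\nu\|v_{\bar S}\|)$ of $v\in W$. Lemma 7 gives $\operatorname{dist}((z_\nu)_S,A_\circ)=O(\theta_\nu)$. The other side is symmetric, and the block vanishes at $z_\nu$. Constant sequences with $\theta_\nu=0$ give the last assertion. ∎

### C.3 Removing false zeros

**Lemma 9.** *Let $G$ have cost $2^{O(\sqrt m)}$. Adjoin $O(\sqrt m)$ independent random covariances, each on its own random cut, to obtain a sketch $\widehat G$ of cost $2^{O(\sqrt m)}$. With probability at least $1/2$, every zero of $\widehat G$ that lies on an irreducible component of $V_{\mathbb C}(G)$ of dimension at most $6\sigma$ is a product table.*

*Proof.* Begin with the family of those components. After each new covariance, replace every member by the irreducible components of its intersection with the new zero set. At every stage, discard the members that consist entirely of product tables. Consider the potential
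$$\sum_V4^{\dim V}\deg V,$$
which is initially at most $4^{6\sigma}\kappa(G)$ by Lemma 2.

By Lemma 1, a new covariance is not identically zero on a given member with probability at least $1/2$. In that event the dimension drops and the total degree at most doubles, so the contribution of that member is at least halved. The expected potential thus shrinks by a factor $3/4$ at each step. After $O(\sqrt m)$ steps it is at most $1/2$. A nonempty family has potential at least one, so Markov's inequality finishes the proof. ∎

We call $\widehat G$ a *completion* of $G$, and call it *successful* when the conclusion of Lemma 9 holds.

**Proposition 1.** *There is a random sketch $G$ of cost $2^{O(\sqrt m)}$, depending only on $\mathcal M$, with the following property. For each rigid $z\in Z$, with probability at least $\pi_m=2^{-O(\sqrt m)}$, we have $G(z)=0$ and all real zeros of $G$ near $z$ belong to $Z$.*

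*Proof.* Toss a fair coin to choose between a completion of $G^0$ and a completion of $G^S$ for a random cut $S$. Put $E=W_0\cap\ker J^z$.

If $\dim E\le6\sigma$, apply Lemma 6 to $J^zW_0$. On the event of that lemma, the kernel of $dG^0(z)$ on $W_0$ is $E$. So all components of $V_{\mathbb C}(G^0)$ near $z$ have dimension at most $6\sigma$, and Lemma 9 applies.

If $\dim E>6\sigma$, Lemma 8 gives $G^S(z)=0$ with probability at least $2^{-4\sigma-2}$. Now use (3) and Lemma 9. ∎

## D Proofs of Theorems in Sections 3–5

### D.1 Proof of Theorem 1

The algebraic set $Z$ has finitely many pieces. Choose affine spaces
$$\mathcal M=\mathcal M_0\supset\mathcal M_1\supset\dots\supset\mathcal M_N,$$
each a hyperplane in the preceding one, as follows. For every piece $\mathcal C$ such that $\mathcal C\cap\mathcal M_j$ contains a line, fix one such line. Choose $\mathcal M_{j+1}$ parallel to none of these lines.

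Assign each piece to the largest $j$ for which it meets $\mathcal M_j$. Every point of $\mathcal C\cap\mathcal M_j$ is then rigid for $\mathcal M_j$. Otherwise $\mathcal C\cap\mathcal M_j$ would contain a line, and $\mathcal C$ would meet $\mathcal M_{j+1}$. At most one piece is assigned to the point $\mathcal M_N$.

Fix $j<N$ and partition $Z\cap\mathcal M_j$ into finitely many smooth semialgebraic manifolds. By Sard's theorem, for almost every $o\in\mathcal M_j$, the function $\phi(q)=\|q-o\|^2$ has only nondegenerate critical points on each of them. It then has finitely many local minimizers on $Z\cap\mathcal M_j$, so all of them are strict.

For each piece assigned to $j$, let $z_{\mathcal C}$ minimize $\phi$ on $\mathcal C\cap\mathcal M_j$. This set is closed, and it is open in $Z\cap\mathcal M_j$. Hence $z_{\mathcal C}$ exists and is a strict local minimizer on $Z\cap\mathcal M_j$.

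Draw the sketch of Proposition 1 for $\mathcal M_j$. Each $z_{\mathcal C}$ is a strict local minimizer of $\phi$ on $V_{\mathbb R}(G)$ with probability at least $\pi_m$. By Lemma 4, there are never more than $2^{O(\sqrt m)}$ such minimizers. Taking expectations bounds the number of pieces assigned to $j$ by $2^{O(\sqrt m)}/\pi_m$. Summing over $j$ proves the theorem. ∎

*Proof of Corollary 1.* If an isolated solution exists for a pair, marginalization to that pair is injective on the affine hull. Otherwise a whole line through the solution would have the same marginal. Theorem 1 thus bounds the number of isolated solutions for each pair by $D_m$. Keep those that are probability densities. For a list of $M$ densities containing the target, the minimum-distance estimator needs $O(\log(M/\delta)/\varepsilon^2)$ examples [8, Chapter 6]. ∎

### D.2 Proof of Theorem 2

We make the preceding proof effective.

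1. Choose the hyperplanes with random integer coefficients. By Theorem 1, only $2^{O(\sqrt m)}$ linear conditions must be avoided.
2. For each $j<N$, choose the center $o$ by (Q). The existence of a non-strict local minimizer is a formula with $O(m)$ variables and boundedly many quantifier blocks, since $Z$ is the zero set of one quartic.
3. For each $j<N$, draw the sketch of Proposition 1 and apply Lemma 4. Repeat this $O(\pi_m^{-1}\log D_m)$ times.
4. Add the point $\mathcal M_N$, and keep exactly those candidates that are real and satisfy $C_{\{k\}}(q)=0$ for every $k$.

The tests in step 4 are exact and take time $2^{O(\sqrt m)}B^{O(1)}$ by Liouville's inequality. Here we use that the coordinates of each candidate lie in one field of degree $2^{O(\sqrt m)}$.

Gaussian functionals can be replaced by integer ones. Each almost-sure event in Appendix C is implied by the nonvanishing of a polynomial of degree $O(m)$ in freshly drawn coefficients. At most $2^{O(\sqrt m)}B^{O(1)}$ such events matter for a given $z_{\mathcal C}$. Integers with $O(\sqrt m+\log B)$ bits therefore preserve at least half of the success probability.

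Each repetition finds a given $z_{\mathcal C}$ with probability at least $\pi_m/4$. A union bound over the pieces completes the proof. ∎

*Proof of Corollary 2.* Rescale the coordinates of each tensor factor by random nonzero integers. A fixed rank-one tensor in the space then has nonzero total mass with high probability. A tensor of mass one has rank one exactly when it is the product of its marginals. Apply Theorem 2 to the mass-one elements of the space, and answer no if there are none or if the output is empty. ∎

### D.3 Proof of Theorem 3

Let $D=2^{O(\sqrt m)}$ bound $D(\widehat G)$ for all completions of $G^0$ and of the $G^S$. We prove the inequality with exponent $D(D+1)$.

Suppose that it fails. Then there are $q_\nu\to z$ in $\mathcal M\setminus\{z\}$ such that, with
$$z_\nu=\Pi q_\nu,\qquad\delta_\nu=\|q_\nu-z\|,\qquad\theta_\nu=\delta_\nu^{D+1},$$
we have $\|q_\nu-z_\nu\|=o(\theta_\nu^D)$.

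Split $W_0=E_\nu\oplus E_\nu^\perp$ according to whether the singular values of $J^{z_\nu}|_{W_0}$ are at most $\theta_\nu$ or greater than $\theta_\nu$. Pass to a subsequence along which the dimensions are constant and
$$E_\nu\to E\subseteq W_0\cap\ker J^z,\qquad J^{z_\nu}E_\nu^\perp\to\mathcal N\subseteq\operatorname{im}J^z .$$
The second inclusion holds because the $J^{z_\nu}$ are idempotents converging to $J^z$.

*Case 1: $\dim E>6\sigma$.* Take a good cut $S$ and a successful completion $\widehat G$ of $G^S$. By Lemma 8, $\widehat G(z)=0$ and $\|\widehat G(q_\nu)\|=O(\theta_\nu)$. By (3), all real zeros of $\widehat G$ lie in $Z$, so $z$ is an isolated zero. Lemma 3 gives
$$\delta_\nu=O(\theta_\nu^{1/D})=O(\delta_\nu^{1+1/D}),$$
a contradiction.

*Case 2: $\dim E\le6\sigma$.* By Lemma 6, fix $G^0$ with $dG^0(z)$ injective on $\mathcal N$, and fix a successful completion $\widehat G$. By (2), for large $\nu$ and all $v\in E_\nu^\perp$,
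$$\|dG^0(z_\nu)v\|=\|dG^0(z_\nu)J^{z_\nu}v\|\ge c\,\theta_\nu\|v\|.\tag{4}$$
Since $\widehat G$ vanishes on product tables, $\|\widehat G(q_\nu)\|=o(\theta_\nu^D)$. Lemma 3 supplies real zeros $q_\nu^*\in\mathcal M$ of $\widehat G$ with $\|q_\nu^*-q_\nu\|=o(\theta_\nu)$.

Then also $\|q_\nu^*-z_\nu\|=o(\theta_\nu)$, so (4) shows that $dG^0(q_\nu^*)$ is injective on $E_\nu^\perp$. Every component of $V_{\mathbb C}(G^0)$ through $q_\nu^*$ therefore has dimension at most $6\sigma$. The completion is successful, so $q_\nu^*\in Z$. As $z$ is isolated, $q_\nu^*=z$ for large $\nu$. This gives $\delta_\nu=o(\theta_\nu)$, again a contradiction. ∎

*Proof of Corollary 3.* Fix a pair $e$. The kernel distance is a norm on the finite-dimensional span of the differences $q-\Pi q$, so there it is equivalent to the $L_1$ norm. If $\mathrm{MMD}_e$ has a zero, finiteness of $\mathcal R$ forces the map from weights to $e$-marginals to be injective. Theorem 3 near the zeros, and compactness elsewhere, give
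$$\mathrm{MMD}_e(\boldsymbol r)\ge c\operatorname{dist}(\boldsymbol r,\mathcal R)^{D_m}\quad\text{on }\Delta_{\bar r}.$$
On the event (1), we have $\mathcal R\subseteq\widehat{\mathcal R}$, and every point of $\widehat{\mathcal R}$ satisfies $\mathrm{MMD}_e\le2\zeta_n$ for some $e$. This proves the first claim.

Under Assumption 1, choose $m$ points of $\widehat{\mathcal R}$ that maximize their minimum pairwise distance. For large $n$, exactly one of them lies near each row of $\Theta^{-1}$. Stack them and invert, using that inversion is locally Lipschitz. ∎

## E Proof of Theorem 4

### E.1 From quadratic equations to mixture models

Consider a solvable system of quadratic equations in $\xi\in\mathbb R^k$ whose real solutions lie in $[0,1]^k$. Put
$$x(\xi)=\Big(1-\sum_i\xi_i,\ \xi_1,\dots,\xi_k\Big).$$
Each equation is a linear condition on $x(\xi)\otimes x(\xi)$. Let $\mathcal L$ be the affine space of symmetric mass-one tables that satisfy these conditions. Its product tables correspond exactly to the solutions. Set $m=\dim\mathcal L+1\le\binom{k+2}2$. If there are $k$ equations which, together with the constant $1$, are linearly independent, then $m=\binom{k+1}2+1$.

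Use $m-1$ table entries as affine coordinates on $\mathcal L$. Let $w_1$ have all coordinates equal to $k^2+1$. Obtain $w_2,\dots,w_m$ by increasing one coordinate of $w_1$ by one. Every solution table can then be written as $\sum_\ell\beta_\ell w_\ell$ with
$$\sum_\ell\beta_\ell=1,\qquad\beta_\ell<0\quad(\ell\ge2).\tag{5}$$

On $\{0,\dots,m\}^2$, let $h_1$ be uniform on $\{(0,0),(1,1)\}$, and let $h_\ell$ be the point mass at $(\ell,\ell)$ for $\ell\ge2$. An affine combination of the $h_\ell$ is diagonal. It is therefore a product exactly when it equals one of $h_2,\dots,h_m$.

Start with the four-coordinate signed tables $w_\ell\otimes h_\ell$, and modify them in two steps.

1. Apply the channel $\gamma I+(1-\gamma)u\boldsymbol 1^T$ to each coordinate, where $u$ is uniform. It is invertible and preserves mass, so it preserves both independence and dependence of every pair. For $\gamma=2^{-k^{O(1)}}$ small enough, it makes each $w_\ell\otimes h_\ell$ strictly positive, and likewise each combination with the weights (5) of a solution.
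2. For each of the pairs $(1,3)$, $(1,4)$, $(2,3)$ and $(2,4)$, append a fresh fair bit to both coordinates of the pair. These four pairs become dependent under every affine combination. The status of $(1,2)$ and $(3,4)$ is unchanged.

Call the resulting distributions $U_1,\dots,U_m$. For rational equations they are computed in polynomial time, without knowing a solution.

Given a solution with weights $\boldsymbol\beta$, set $p_1=\boldsymbol\beta^T\boldsymbol U$ and $p_\ell=U_\ell$ for $\ell\ge2$. By (5),
$$U_1=\frac1{\beta_1}p_1+\sum_{\ell\ge2}\frac{-\beta_\ell}{\beta_1}p_\ell$$
is a convex combination. This defines a mixture model with invertible $\Theta$.

In this model $R_{12}=\{1\}$, $R_{34}=\{2,\dots,m\}$, and all other $R_{st}$ are empty. The third marginals of $p_2,\dots,p_m$ are linearly independent, and so are the fourth. Hence the subset-rank condition holds. No-cancellation holds on every pair other than $(1,2)$. On $(1,2)$ it holds exactly when the real solution is unique.

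### E.2 The three lower bounds

*(a)* Take the equations $\xi_i^2=\xi_i$, $i\le k$. Their $2^k$ solutions give $2^k$ models with the same $\boldsymbol U$ and different $p_1$. The set $\mathcal R$ is finite, so all components are locally identifiable.

*(b)* Take
$$\xi_{i+1}=\xi_i^2\quad(i<k),\qquad\xi_1\xi_k=\varepsilon .$$
These imply $\xi_1^\mu=\varepsilon$. Since $\mu$ is odd, there is exactly one real solution.

The linear conditions are independent, so $\mathcal L_\varepsilon=\mathcal L_0+\varepsilon v$ for a fixed table $v$. Use the affine basis $w_\ell+\varepsilon v$ and a fixed channel. Positivity and (5) persist for small $\varepsilon$. The distributions $U_\ell^\varepsilon$ have a common finite support and differ from $U^0_\ell$ by $O(\varepsilon)$. This gives the bound on the divergences.

The solution table moves by order $\varepsilon^{1/\mu}$, while the basis moves by $O(\varepsilon)$. Hence $\boldsymbol\beta$, and with it $\Theta$, moves by order $\varepsilon^{1/\mu}$. For small $\varepsilon$, permuting the columns cannot reduce this distance.

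Choose $\varepsilon=c'n^{-1/2}$ with $c'$ small. By Pinsker's inequality, the two sample laws are within $0.1$ in total variation. Le Cam's two-point argument gives the minimax bound. A confidence set that contains $\boldsymbol\beta_\varepsilon$ with probability $0.9$ under the model $\varepsilon$ contains it with probability at least $0.8$ under the model $0$.

*(c)* Under rETH, 3-SAT with at most one satisfying assignment cannot be solved in randomized time $O(2^{\eta v})$ for every $\eta>0$ [6]. For any $\eta>0$, sparsification [18] writes a formula as a disjunction of at most $2^{\eta v}$ formulas with $O_\eta(v)$ clauses each. These again have at most one satisfying assignment.

Encode each variable by $\xi^2=\xi$. For each clause with literals $l_1,l_2,l_3$, add an unknown $y$ and the equations
$$y=(1-l_1)(1-l_2),\qquad y(1-l_3)=0 .$$
This gives $k=O_\eta(v)$ unknowns and $m=O_\eta(v^2)$. If $\mathcal L$ has at most one point, decide the instance directly. Otherwise construct $\boldsymbol U$ as in E.1.

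If the formula is satisfiable, $\boldsymbol U$ comes from a model satisfying Assumption 1. One row of $\Theta^{-1}$ is then $\boldsymbol\beta$, which reveals the assignment. Run the supposed recovery algorithm up to its time limit, and verify any assignment obtained. This decides each sparse formula in time $2^{o(v)}$, contradicting rETH. ∎
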